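\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{examples}[theorem]{Examples}
\numberwithin{theorem}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\PX}{\mathrm{P}(\XX)}
\newcommand{\PXX}{\mathrm{P}(\XX^2)}
\newcommand{\PO}{\mathrm{P}(\Omega)}
\newcommand{\Pim}{\Pi(\mu_0,\mu_1)}
\newcommand{\pf}{_{\#}}
\newcommand{\Glim}[1]{\Gamma\textrm{-}\lim_{#1\to\infty}}
\newcommand{\lsc}{lower semicontinuous}
\newcommand{\step}[1]{\par\medskip\noindent$\bullet$\ \textit{#1.}}

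\title{From the Schr\"odinger problem to any convex problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
L\'eonard proved that the Schr\"odinger problem converges to the Monge-Kantorovich problem when the reference processes satisfy a large deviation principle, provided that the final marginal is allowed to move a little. We determine what the limit can be when both marginals stay fixed. For diffuse marginals, the possible $\Gamma$-limits are exactly the convex lower semicontinuous functionals which lie above the transport cost. This holds for plans and for laws of paths, whatever the rate function, and one sequence of references serves for all regular marginals at once. Martingale transport and generalized incompressible flows are among the limits. The underlying fact is that linear transport problems with fixed marginals are $\Gamma$-dense among convex problems. On a compact space, we also find all the limits when only the initial marginal is fixed and no large deviation principle is assumed, and we prove a converse of L\'eonard's theorem.
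\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This article asks which variational problems are zero-noise limits of the Schr\"odinger problem.

Let $\Omega$ be a space of paths from $[0,1]$ to a state space $\XX$, and let $\Pim$ be the set of laws on $\Omega$ with initial marginal $\mu_0$ and final marginal $\mu_1$. A particle started at $x$ moves according to a law $R^{k,x}$, where $1/k$ is the size of the noise. With $R^{k,\mu_0}:=\int R^{k,x}\,\mu_0(dx)$, the Schr\"odinger problem is
\begin{equation}\label{S}
\frac1k H(P|R^{k,\mu_0})\to\min;\qquad P\in\Pim .
\end{equation}
Suppose that for each $x$ the sequence $(R^{k,x})_{k\ge1}$ satisfies a large deviation principle whose rate is an action $C$. L\'eonard \cite{Leo12} proved that the limit of \eqref{S} is the Monge-Kantorovich problem
\begin{equation}\label{MK}
\int_\Omega C\,dP\to\min;\qquad P\in\Pim ,
\end{equation}
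once $\mu_1$ has been replaced in \eqref{S} by a suitable sequence $\mu_1^k\to\mu_1$. He explains the need for this replacement with lattice walks, for which \eqref{S} may have no competitor of finite entropy \cite[Remark 4.5]{Leo12}.

This example suggests that moving the marginal only repairs a mismatch of supports. So let us keep the large deviation assumption and refuse to move $\mu_1$. \emph{What can the limit of \eqref{S} be?} One would expect \eqref{MK}, or at worst a transport problem with a larger cost. In fact the limit can be any convex problem whose objective lies above that of \eqref{MK}. This is so even for references which are equivalent to the law of the Brownian motion with diffusion coefficient $1/k$ and share its large deviations.

\subsection*{An informal presentation of the mechanism}
Take $\mu_0=\mu_1$, and try to obtain the nonlinear functional $\pi\mapsto|\int v\,d\pi|$ as a limit of linear transport problems. Consider the cost
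\[
c(x,y)=|v(x,y)+a(x)-a(y)| .
\]
The two terms in $a$ have the same integral under any plan $\pi$, so that $\int c\,d\pi\ge|\int v\,d\pi|$. Now let $a$ oscillate so fast that, in every small region, its values follow a very wide Gaussian law. A plan can then be rearranged at a microscopic scale in such a way that $a(y)-a(x)$ is close to $v(x,y)-\int v\,d\pi$, and the inequality becomes almost an equality. In this way the marginal constraints make distant particles interact. The interaction disappears when $\mu_1$ may move, because a narrowly small change of $\mu_1$ changes the law of $a(y)$ completely.

\subsection*{Presentation of the results}
Theorem \ref{thm-MK} states that every convex \lsc\ functional on $\Pim$ is a $\Gamma$-limit of linear ones when the marginals are diffuse. Theorem \ref{thm-S}, the main result, answers the above question under the hypotheses of \cite{Leo12}. In both theorems the approximating sequence is the same for all marginals in a large class, for instance all compactly supported H\"older densities. Proposition \ref{prop-Baire} shows that in Theorem \ref{thm-MK} this class cannot contain all bounded densities.

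Theorem \ref{thm-one} treats the asymmetric situation of \cite{Leo12}, where only $\mu_0$ is fixed, without the large deviation assumption. For plans on a compact space, diffuse marginals and arbitrary references, the complete picture is the following.
\begin{center}
\smallskip
\begin{tabular}{l|l}
Fixed marginals & $\Gamma$-limits of the rescaled entropies\\ \hline
none & linear functionals \cite{Mar18}\\
one & transport with a random cost (Theorem \ref{thm-one})\\
two & all nonnegative closed convex functionals (Theorem \ref{thm-S})
\end{tabular}
\smallskip
\end{center}

\subsection*{Literature}
The zero-noise limit goes back to Mikami \cite{Mik04} for the Brownian motion and to L\'eonard \cite{Leo12} in general. With no marginal fixed, Mariani \cite{Mar18} showed that $\Gamma$-convergence of the rescaled entropies is equivalent to a weak large deviation principle.

With both marginals fixed, much is known for references of the Gibbs form $e^{-kc}\mu_0\otimes\mu_1$ with a given $c$. See Carlier, Duval, Peyr\'e and Schmitzer \cite{CDPS17} and Bernton, Ghosal and Nutz \cite{BGN22} for the convergence, \cite{NPPT26,NZ26} for the next order, and Gwozdz \cite{Gwo26} for minimizers which fail to converge. Beiglb\"ock and Pratelli \cite{BP12} relax a single Borel cost and obtain again an integral functional. In all these works the leading limit is linear in the plan. Incompressible flows and weak transport problems have entropic approximations too \cite{BM20,CMS25}, but there the additional constraints or nonlinear terms are already present in the approximating problems. We know of no earlier description of the set of all possible limits.

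Several ideas below come from elsewhere. In matching theory, Galichon and Salani\'e \cite{GS22} showed that separable unobserved heterogeneity adds a convex term to a transport problem. The functionals of Theorem \ref{thm-one} are of this random utility type, and Example \ref{ex-logit} is the continuous logit model \cite{Dag94,DG14}. Lemma \ref{lem-cob} uses the fact that a wide Gaussian convolution brings two laws with the same mean close in Wasserstein distance; sharp results are due to Chen and Niles-Weed \cite{CNW22}. Our recovery sequences are block approximations as in \cite{CDPS17}, and Theorem \ref{thm-one} combines the duality method of \cite{Leo12} with Young measures. A model for closure theorems of the present kind is that of Camar-Eddine and Seppecher in elasticity \cite{CES03}.

\subsection*{Organization of the paper}
The results are stated in Section \ref{sec-results} and illustrated in Section \ref{sec-ex}. Section \ref{sec-proofs} contains their proofs. Those with two fixed marginals rest on one approximation result, which is proved in Section \ref{sec-cob}. The Appendix recalls the facts about large deviations that we use.

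\subsection*{Notation}
The set $\mathrm P(Y)$ of Borel probability measures on a Polish space $Y$ carries the narrow topology. The total variation distance is $\sup_A|\mu(A)-\nu(A)|$, and a measure is \emph{diffuse} if it has no atom. We write $f\pf\mu$ for a push-forward, $W_p$ for the Wasserstein distances, and $\iota_A$ for the function which is $0$ on $A$ and $\infty$ elsewhere. The relative entropy is $H(P|R)=\int\log(dP/dR)\,dP$ if $P\ll R$, and $\infty$ otherwise.

On a metric space, $\Glim k F_k=F$ means that $\liminf_kF_k(P^k)\ge F(P)$ whenever $P^k\to P$, and that every $P$ has a recovery sequence $P^k\to P$ with $\limsup_kF_k(P^k)\le F(P)$. When we say that the convergence takes place \emph{in} $\Pim$, all these sequences have exactly the marginals $\mu_0$ and $\mu_1$. We use the basic properties of $\Gamma$-convergence freely, see \cite{DM93}.

\section{Statement of the main results}\label{sec-results}

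\subsection*{The framework}
Let $(\XX,d)$ be a complete separable metric space. The space $\Omega$, whose distance is also written $d$, is one of the following:
\begin{itemize}
\item $\XX^2$ with the maximum distance (the static case);
\item $C([0,1],\RR^d)$ with the uniform distance, when $\XX=\RR^d$;
\item $D([0,1],\XX)$ with the Skorokhod distance.
\end{itemize}
The endpoints $\omega_0,\omega_1$ are $1$-Lipschitz functions of $\omega\in\Omega$. Their laws under $P\in\PO$ are $P_0,P_1$, and $\Pim:=\{P\in\PO:P_0=\mu_0,P_1=\mu_1\}$.

Let $C:\Omega\to[0,\infty]$ be \lsc. A sequence of measurable kernels $(R^{k,x};x\in\XX)$ \emph{has action $C$} if, for every $x$, the probability measures $R^{k,x}$ are carried by $\Omega^x:=\{\omega_0=x\}$ and satisfy the large deviation principle (LDP) with scale $k$ and rate function $C^x:=C+\iota_{\Omega^x}$, whose sublevel sets are compact. This is the assumption of \cite{Leo12}.

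\begin{theorem}[{L\'eonard \cite[Proposition 3.4 and Section 5]{Leo12}}]\label{thm-L}
If $(R^{k,x})$ has action $C$, then for each $\mu_0\in\PX$ the functionals
$P\mapsto\frac1kH(P|R^{k,\mu_0})+\iota_{\{P_0=\mu_0\}}$ are equi-coercive and $\Gamma$-converge in $\PO$ to $P\mapsto\int C\,dP+\iota_{\{P_0=\mu_0\}}$.
\end{theorem}

\subsection*{Two fixed marginals}
An \emph{admissible class} is a set $\KK\subset\PX$ of diffuse measures which is a countable union of sets that are compact in total variation. Any pair of diffuse measures is admissible. By the Arzel\`a-Ascoli theorem, so is the set of all compactly supported H\"older densities on $\RR^d$.

\begin{theorem}\label{thm-MK}
Let $\KK$ be an admissible class and let $F:\PO\to(-\infty,\infty]$ be convex and \lsc. There are bounded Lipschitz costs $G_n:\Omega\to\RR$, nonnegative if $F$ is, such that for all $\mu_0,\mu_1\in\KK$,
\[
\Glim n\Big(P\mapsto\int_\Omega G_n\,dP\Big)=F\qquad\text{in }\Pim .
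\]
\end{theorem}

Here is our main result.

\begin{theorem}\label{thm-S}
Let $(R^{k,x})$ have action $C$. Let $\KK$ be an admissible class and $m\in\PX$ a diffuse measure such that $H(\mu|m)<\infty$ for all $\mu\in\KK$. Let $F:\PO\to[0,\infty]$ be convex and \lsc, with
\begin{equation}\label{above}
F(P)\ge\int_\Omega C\,dP\qquad\text{for all }P .
\end{equation}
There is a sequence of kernels $(Q^{k,x})$ with the following properties.
\begin{enumerate}
\item It has the same action $C$, and $R^{k,x}\ll Q^{k,x}$ for all $k$ and $x$.
\item For all $\mu_0,\mu_1\in\KK$,
\[
\Glim k\frac1kH(\cdot|Q^{k,\mu_0})=F\qquad\text{in }\Pim .
\]
\item For all $\mu_0,\mu_1\in\KK$, the value of \eqref{S} with the reference $Q^{k,\mu_0}$ tends to $\inf_{\Pim}F$. If this number is finite, the problem has a unique solution for all large $k$. These solutions form a relatively compact sequence, and its limit points minimize $F$ on $\Pim$.
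\end{enumerate}
Moreover, if $R^{k,x}$ is the law on $C([0,1],\RR^d)$ of the Brownian motion from $x$ with diffusion coefficient $1/k$, and $m$ has a Lebesgue density, then $Q^{k,x}$ can be taken equivalent to $R^{k,x}$ for all $k$ and $x$.
\end{theorem}

\begin{remark}
This is a characterization. Fix diffuse $\mu_0,\mu_1$, and a function $C$ which is the action of some sequence of kernels. \emph{The $\Gamma$-limits in $\Pim$ of the rescaled entropies of kernels with action $C$ are exactly the convex \lsc\ functionals on $\Pim$ which satisfy \eqref{above}.} Indeed, a $\Gamma$-limit of convex functionals is convex and \lsc, and \eqref{above} is the lower bound in Theorem \ref{thm-L}. Conversely, extend $F$ by $\infty$ outside the closed convex set $\Pim$, and take $\KK=\{\mu_0,\mu_1\}$ and $m=(\mu_0+\mu_1)/2$.
\end{remark}

The processes $Q^{k,x}$ are not Markov in general, and we make no claim about the limits which Markov diffusions can produce.

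Some restriction on $\KK$ is needed in Theorem \ref{thm-MK}. Atoms cannot be allowed freely, since on a finite-dimensional polytope a finite $\Gamma$-limit of linear functions is affine. The next result concerns the compactness assumption.

\begin{proposition}\label{prop-Baire}
Let $\XX=[0,1]$, $\Omega=\XX^2$ and $F(\pi)=|\int(x-\frac12)\,\pi(dxdy)|$. There is no sequence of bounded Borel costs $c_n\ge0$ such that $\pi\mapsto\int c_n\,d\pi$ $\Gamma$-converges to $F$ in $\Pim$ for all $\mu_0,\mu_1$ with bounded densities.
\end{proposition}

\subsection*{One fixed marginal}
In this subsection $\XX$ is compact. Fix $\mu_0\in\PX$. Given any measurable kernels $(\rho^{k,x}\in\PX;x\in\XX)$, put $\rho^{k,\mu_0}(dxdy):=\mu_0(dx)\rho^{k,x}(dy)$ and
\[
\Cc^k(\pi):=\frac1kH(\pi|\rho^{k,\mu_0})+\iota_{\{\pi_0=\mu_0\}},\qquad\pi\in\PXX .
\]
Let $\Rc$ be the set of all \lsc\ functions $r:\XX\to[0,\infty]$ with $\min r=0$. We give it the topology of pointwise convergence of the functionals
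\[
\lambda_r(g):=\max_\XX(g-r),\qquad g\in C(\XX).
\]
We shall see that $\Rc$ is compact and metrizable. For $\nu\in\mathrm P(\XX\times\Rc)$ with first marginal $\mu_0$, define
\[
\Cc_\nu(\pi):=\inf\int r(y)\,\gamma(dx\,dr\,dy),
\]
where $\gamma\in\mathrm P(\XX\times\Rc\times\XX)$ has $(x,r)$-marginal $\nu$ and $(x,y)$-marginal $\pi$. In words, each particle draws its own cost function $r$ and sees it before choosing its destination.

\begin{theorem}\label{thm-one}
Let $\XX$ be compact.
\begin{enumerate}
\item Every subsequence of $(\Cc^k)$ has a further subsequence which $\Gamma$-converges in $\PXX$ to some $\Cc_\nu$.
\item If $\mu_0$ is diffuse, every $\Cc_\nu$ is the $\Gamma$-limit of $(\Cc^k)$ for some sequence of kernels.
\item Let $c:\XX^2\to[0,\infty]$ be \lsc. Then $\Cc^k$ $\Gamma$-converges to $\pi\mapsto\int c\,d\pi+\iota_{\{\pi_0=\mu_0\}}$ if and only if every subsequence has a further subsequence along which, for $\mu_0$-almost every $x$, the measures $\rho^{k,x}$ satisfy the LDP with scale $k$ and rate function $c(x,\cdot)$.
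\end{enumerate}
\end{theorem}

Statement (3) says that the assumption of Theorem \ref{thm-L}, understood in $\mu_0$-probability, is necessary as well as sufficient.

\section{Examples of limit problems}\label{sec-ex}

\subsection*{Limits with the Brownian action}
In the following examples the references have the same large deviations as the Brownian motion. Thus $C(\omega)=\frac12\int_0^1|\dot\omega_t|^2\,dt$, or $C(x,y)=\frac12|y-x|^2$ in the static case. The approximating problems are all of the form \eqref{S}: they describe independent particles, and the two marginals are their only constraints.

\begin{examples}\
\begin{enumerate}
\item \emph{Arbitrary values.} Let $T$ be a jointly convex \lsc\ function on $\mathrm P(\RR^d)^2$ with $T\ge W_2^2/2$. Take $F(P)=\max\{\int C\,dP,T(P_0,P_1)\}$ and $m$ Gaussian. We obtain one sequence of references for which the value of \eqref{S} tends to $T(\mu_0,\mu_1)$, for all compactly supported H\"older densities $\mu_0,\mu_1$.
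\item \emph{Arbitrary minimizers.} Let $P^*$ be a process with $\int C\,dP^*<\infty$ and diffuse endpoint laws. With $F=\int C\,dP^*+\iota_{\{P^*\}}$, the solutions of \eqref{S} between $P^*_0$ and $P^*_1$ converge to $P^*$.
\item \emph{Martingale transport} \cite{BHP13}. Let $\mu_0,\mu_1$ be diffuse and in convex order, with finite second moments, and let $\tilde c\ge0$ be \lsc. Take $F(\pi)=\int(C+\tilde c)\,d\pi$ on the martingale plans in $\Pim$, and $F=\infty$ elsewhere. Since $\int C\,d\pi$ is the same for all martingale plans, the limit points of the solutions are optimal martingale plans for $\tilde c$.
\item \emph{Incompressible fluids.} Let $m$ be the normalized Lebesgue measure of a compact domain, and let $\pi^*$ be a coupling of $m$ with itself. Take $F(P)=\int C\,dP$ if $\omega_t$ has law $m$ for every $t$ and $(\omega_0,\omega_1)$ has law $\pi^*$, and $F(P)=\infty$ otherwise. The limit is Brenier's least action problem for generalized flows \cite{Bre89}.
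\end{enumerate}
\end{examples}

\subsection*{A nonlinear limit with one fixed marginal}
We shall prove that the convex conjugate of $\Cc_\nu$ is
\begin{equation}\label{conj}
\Cc_\nu^*(f)=\int\lambda_r\big(f(x,\cdot)\big)\,\nu(dx\,dr),\qquad f\in C(\XX^2).
\end{equation}
In particular, distinct starting points do not interact in these limits. The limits can nevertheless be strictly convex.

\begin{example}\label{ex-logit}
Fix $\varepsilon>0$ and a kernel $(\rho^x)$. Let $T_1<T_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. Given $x$, let $Y_1,Y_2,\dots$ be an independent sample from $\rho^x$, and put $r(y):=\varepsilon\inf\{\log(T_i/T_1):Y_i=y\}$. The variable $\min_iT_ie^{-g(Y_i)/\varepsilon}$ is exponential with parameter $\int e^{g/\varepsilon}d\rho^x$, so that $\EE\lambda_r(g)=\varepsilon\log\int e^{g/\varepsilon}d\rho^x$. By \eqref{conj},
\[
\Cc_\nu(\pi)=\varepsilon H\big(\pi|\mu_0(dx)\rho^x(dy)\big)+\iota_{\{\pi_0=\mu_0\}} .
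\]
The Schr\"odinger problem at a positive temperature is therefore itself a zero-noise limit.
\end{example}

\section{Proofs of the results of Section \ref{sec-results}}\label{sec-proofs}

We shall need to move the endpoints of a path. In each of the three settings there is a Borel map $(\omega,x,y)\mapsto\omega^{xy}\in\Omega$ such that $\omega^{xy}$ goes from $x$ to $y$ and
\begin{equation}\label{pin}
d(\omega^{xy},\omega)\le2\max\{d(x,\omega_0),d(y,\omega_1)\}.
\end{equation}
In $\XX^2$, take $\omega^{xy}=(x,y)$. For continuous paths, take $\omega^{xy}_t=\omega_t+(1-t)(x-\omega_0)+t(y-\omega_1)$. In $D([0,1],\XX)$, let $\omega^{xy}$ be equal to $x$ on $[0,\tau)$, to $\omega$ on $[\tau,1)$ and to $y$ at time $1$, where $\tau:=\frac12\wedge\inf\{t:d(\omega_t,\omega_0)>d(x,\omega_0)\}$.

The action $C^x$ need not depend continuously on $x$. To deal with this, we allow an auxiliary Borel map $\phi$ from $\XX$ to a separable metric space $(Y,d')$, and we set
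\[
d_\phi(\omega,\omega'):=d(\omega,\omega')+d'(\phi(\omega_0),\phi(\omega_0')).
\]
Functions which are Lipschitz for $d_\phi$ are Borel. The following result is proved in Section \ref{sec-cob}.

\begin{proposition}\label{prop-key}
Let $f_0,\dots,f_n,g_1,\dots,g_n$ be bounded $d_\phi$-Lipschitz functions on $\Omega$, and put $\Phi(P):=\max_{0\le j\le n}\int f_j\,dP$. Let $K\subset\PX$ be a set of diffuse measures which is compact in total variation, and let $\varepsilon>0$. There exist a bounded $d_\phi$-Lipschitz function $G\ge f_0$, a finite set $S\subset\Omega$ and a constant $b$ such that the following holds for all $\mu_0,\mu_1\in K$ and all $P\in\Pim$.
\begin{enumerate}[(i)]
\item $\int G\,dP\ge\Phi(P)-\varepsilon$.
\item There is a random triple $(s,x,y)\in S\times\XX\times\XX$, where $x$ has law $\mu_0$ and $y$ has law $\mu_1$, such that
\[
\EE G(s^{xy})\le\Phi(P)+\varepsilon,\qquad\max_{1\le j\le n}\Big|\EE g_j(s^{xy})-\int g_j\,dP\Big|\le\varepsilon .
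\]
Its law $\gamma$ satisfies $H(\gamma|u_S\otimes\mu_0\otimes\mu_1)\le b$, where $u_S$ is the uniform law on $S$.
\end{enumerate}
\end{proposition}

We make three choices for the next two proofs. First, we write $\KK$ as an increasing union of compact sets $K_n$. Second, we fix bounded Lipschitz functions $(g_j)_{j\ge1}$ on $\Omega$ which determine narrow convergence. Third, we fix bounded Lipschitz functions $(f_j)_{j\ge1}$ such that
\begin{equation}\label{sup}
F(P)=\sup_{j\ge1}\int f_j\,dP,\qquad P\in\PO .
\end{equation}
To obtain them, put the finite signed measures in duality with the bounded Lipschitz functions. In the resulting weak topology $\PO$ is closed and inherits the narrow topology. By the Hahn-Banach theorem, $F$ is a supremum of continuous affine functions, whose constant terms can be included in the integrands. The Lindel\"of property of $\PO\times\RR$ reduces this supremum to a countable one.

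\subsection*{Proof of Theorem \ref{thm-MK}}
Take $\phi$ constant. Put $f_0=0$ if $F\ge0$, and $f_0=f_1$ otherwise. Let $G_n$ be given by Proposition \ref{prop-key} with $K=K_n$ and $\varepsilon=1/n$. Fix $\mu_0,\mu_1\in\KK$. They belong to $K_n$ for all large $n$.

If $P^n\to P$ in $\Pim$, then (i) gives $\liminf_n\int G_n\,dP^n\ge\int f_j\,dP$ for each $j$. With \eqref{sup}, this is the lower bound. Given $P\in\Pim$, let $P^n\in\Pim$ be the law of the path $s^{xy}$ provided by (ii). Then $P^n\to P$ and $\int G_n\,dP^n\le F(P)+1/n$. \qed

\subsection*{Proof of Theorem \ref{thm-S}}
The reference will be a mixture of three measures. The first is a Gibbs measure whose energy is a cost $G_n$ as above. The second has the right large deviations, but it ends in a set which is invisible to the final marginal. The third is a negligible multiple of $R^{k,x}$.

\step{Regularization of the action}
For $n\ge1$ and $x\in\XX$, the set
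\[
\phi_n(x):=\{(\omega,t)\in\Omega\times[0,n]:C^x(\omega)\le t\}
\]
is compact, and it is nonempty since $\min C^x=0$. These sets are the sections of a closed subset of $\XX\times\Omega\times[0,n]$. For a Borel set with compact sections, the section map is Borel with values in the space of compact sets \cite[Theorem 28.8]{Kec95}. Hence $\phi_n$ is a Borel map into a space which is separable for the Hausdorff distance. Define
\[
C_n(\omega):=n\wedge\min\{t+n\,d(\omega,\omega'):(\omega',t)\in\phi_n(\omega_0)\}.
\]
This function is $d_{\phi_n}$-Lipschitz, and $0\le C_n\le C$. For every $x$ and every closed $A\subset\Omega$,
\begin{equation}\label{Cn}
\liminf_{n\to\infty}\inf_{A\cap\Omega^x}C_n\ge\inf_AC^x .
\end{equation}
Indeed, suppose that $\omega^n\in A\cap\Omega^x$ and $C_n(\omega^n)\le\beta<n$ along a subsequence. Then $\omega^n$ is within $\beta/n$ of the compact set $\{C^x\le\beta\}$, which therefore meets $A$.

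\step{Construction of the references}
Apply Proposition \ref{prop-key} with $\phi=\phi_n$, $f_0=C_n$, $K=K_n$ and $\varepsilon=1/n$. This gives $G_n\ge C_n\ge0$, a finite set $S_n$ and a constant $b_n$. By \eqref{above} and \eqref{sup}, the corresponding functional $\Phi_n$ satisfies $\Phi_n\le F$. Choose $n=n(k)\to\infty$ so slowly that, for all large $k$,
\begin{equation}\label{slow}
b_n+\sup G_n+\mathrm{Lip}(G_n)\le\sqrt k .
\end{equation}
From now on $n$ stands for $n(k)$.

Let $M^{k,x}$ be the law of $s^{xy}$ when $(s,y)$ has law $u_{S_n}\otimes m$. Let $q_k:\XX\to\XX$ be a Borel map with countable range $B_k$ such that $d(q_k(y),y)\le1/k$ for all $y$. Let $J^{k,x}$ be the image of $R^{k,x}$ under $\omega\mapsto\omega^{x\,q_k(\omega_1)}$. We define
\begin{equation}\label{Q}
Q^{k,x}:=\tfrac13e^{-kG_n}M^{k,x}+z_k(x)J^{k,x}+\tfrac13e^{-k^2}R^{k,x},
\end{equation}
where $z_k(x)\in[\frac13,1]$ makes the total mass equal to one. This is a measurable kernel, and $Q^{k,x}$ is carried by $\Omega^x$.

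\step{Proof of (1)}
Clearly $R^{k,x}\ll Q^{k,x}$. By \eqref{pin}, $J^{k,x}$ is obtained from $R^{k,x}$ by moving each path by at most $2/k$. So it satisfies the LDP with rate function $C^x$, by Theorem \ref{thm-equiv}. Since $Q^{k,x}\ge J^{k,x}/3$, the large deviation lower bound holds for $Q^{k,x}$. The last two terms of \eqref{Q} satisfy the upper bound. The first term gives a closed set $A$ a mass of at most $\exp(-k\inf_{A\cap\Omega^x}C_n)$, so it also satisfies the upper bound, by \eqref{Cn}.

\step{Proof of (2), lower bound}
Fix $\mu_0,\mu_1\in\KK$, and take $k$ so large that $\mu_0,\mu_1\in K_n$ and \eqref{slow} holds. Put $v_k(\omega):=G_n(\omega)\mathbf 1_{\{\omega_1\notin B_k\}}$. We have $0\le v_k\le G_n\le\sqrt k$, and $v_k=0$ almost surely under $J^{k,x}$. Therefore $\int e^{kv_k}\,dQ^{k,\mu_0}\le\frac13+1+\frac13\le2$. The variational inequality for the entropy and (i) give, for every $P\in\Pim$,
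\begin{equation}\label{lower}
\begin{split}
\frac1kH(P|Q^{k,\mu_0})&\ge\int v_k\,dP-\frac{\log2}k\\
&\ge\Phi_n(P)-\frac1n-\sqrt k\,\mu_1(B_k)-\frac{\log2}k .
\end{split}
\end{equation}
Here $\mu_1(B_k)=0$, because $\mu_1$ is diffuse. If $P^k\to P$ in $\Pim$, it follows that $\liminf_k\frac1kH(P^k|Q^{k,\mu_0})\ge\int f_j\,dP$ for each $j\ge1$. We conclude with \eqref{sup}.

\step{Proof of (2), recovery sequence}
Let $P\in\Pim$. Take the triple $(s,x,y)$, with law $\gamma$, given by (ii) at level $n$, and let $P^k$ be the law of $s^{xy}$. Then $P^k\in\Pim$ and $P^k\to P$. The measures $P^k$ and $M^{k,\mu_0}:=\int M^{k,x}\mu_0(dx)$ are the images of $\gamma$ and $u_{S_n}\otimes\mu_0\otimes m$ under the same map. Hence
\begin{equation}\label{data}
H(P^k|M^{k,\mu_0})\le H(\gamma|u_{S_n}\otimes\mu_0\otimes m)\le b_n+H(\mu_1|m).
\end{equation}
Since $Q^{k,\mu_0}\ge\frac13e^{-kG_n}M^{k,\mu_0}$, we obtain
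\[
\frac1kH(P^k|Q^{k,\mu_0})\le\int G_n\,dP^k+\frac{b_n+H(\mu_1|m)+\log3}k .
\]
The integral is at most $F(P)+1/n$, and the last term tends to zero by \eqref{slow}.

\step{Proof of (3)}
By (1), Theorem \ref{thm-L} applies to $(Q^{k,x})$. The functionals in (2) are thus equi-coercive on the closed set $\Pim$, which gives the convergence of the values and the statement about limit points. A solution exists and is unique as soon as the value is finite, since the relative entropy has compact sublevel sets and is strictly convex.

\step{The Brownian case}
Two changes make the first two terms of \eqref{Q} absolutely continuous with respect to $R^{k,x}$. Recall that under $R^{k,x}$ the path is the sum of the segment from $x$ to $\omega_1$ and an independent Brownian bridge from $0$ to $0$.

First, cut $\RR^d$ into cubes of diameter $1/k$, and let $q_k$ contract each cube towards its centre with a common positive ratio. As the ratio decreases to zero, the range $B_k$ of $q_k$ decreases to a countable set. By Dini's theorem on $K_n$, we can choose the ratio so that $\mu(B_k)\le1/k$ for all $\mu\in K_n$. This is enough for \eqref{lower}. Since $q_k(\omega_1)$ has a density and the bridge is unchanged, $J^{k,x}\ll R^{k,x}$.

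Second, for $s\in S_n$, let $s^{00}+\beta^{k,s}$ be a Brownian bridge from $0$ to $0$ with diffusion coefficient $1/k$, conditioned to stay within $1/k$ of $s^{00}$. This event has positive probability. Take the family $(\beta^{k,s})_{s\in S_n}$ independent of everything else, and replace $s^{xy}$ by $s^{xy}+\beta^{k,s}$ in the definitions of $M^{k,x}$ and $P^k$. As $m$ has a density, we now have $M^{k,x}\ll R^{k,x}$. The endpoints are unchanged, and \eqref{data} still holds because the same Markov kernel is applied to both measures. Each path moves by at most $1/k$. Thus we still have $P^k\to P$, and $\int G_n\,dP^k$ changes by at most $1/\sqrt k$, by \eqref{slow}. The rest of the proof is unaffected. \qed

\subsection*{Proof of Proposition \ref{prop-Baire}}
Suppose that such costs exist. Let $\mathcal A$ be the set of probability measures on $[0,\frac13]$ with a density bounded by $4$. It is complete in total variation. Put $T_n(\mu_0,\mu_1):=\inf_{\pi\in\Pim}\int c_n\,d\pi$. Gluing a plan with maximal couplings of the marginals shows that $T_n$ is Lipschitz in total variation, since $c_n$ is bounded. As $\Pim$ is compact, $T_n(\mu_0,\mu_1)\to|\int(x-\frac12)\,d\mu_0|\ge\frac16$ on $\mathcal A^2$. By Baire's theorem, there are an integer $N$ and a nonempty open set $O\subset\mathcal A^2$ such that $T_n\ge\frac17$ on $O$ for all $n\ge N$.

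Mixing with the uniform law on $[0,\frac13]$, we find $(\mu_0,\mu_1)\in O$ whose densities are bounded by a constant smaller than $4$. Let $\mu'$ be uniform on $[\frac23,1]$. Choose $t\in(0,1)$ such that $\pi:=t\,\mu_0\otimes\mu_1+(1-t)\,\mu'\otimes\mu'$ satisfies $F(\pi)=0$, and let $(\pi^n)$ be a recovery sequence for $\pi$. The restriction of $\pi^n$ to $[0,\frac13]^2$ has a mass $t_n\to t$, and its marginals are bounded above by $t\mu_0$ and $t\mu_1$. After normalization, these marginals therefore lie in $O$ for large $n$. It follows that $\int c_n\,d\pi^n\ge t_n/7$, which contradicts $\int c_n\,d\pi^n\to0$. \qed

\subsection*{Proof of Theorem \ref{thm-one}}
Let $\Lc$ be the set of all $1$-Lipschitz functions $\lambda:C(\XX)\to\RR$ with $\lambda(0)=0$. It is compact and metrizable for pointwise convergence. Since
\[
r(y)=\sup_{g\in C(\XX)}\{g(y)-\lambda_r(g)\},
\]
we may regard $\Rc$ as a subset of $\Lc$, and $(r,y)\mapsto r(y)$ is \lsc. For $\sigma\in\PX$, define $\lambda_{k,\sigma}\in\Lc$ by $\lambda_{k,\sigma}(g):=\frac1k\log\int e^{kg}\,d\sigma$.

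By Theorem \ref{thm-Bryc}, all the limit points of a sequence $(\lambda_{k,\sigma^k})_{k\ge1}$ lie in $\Rc$. Conversely, let $r\in\Rc$. Choose points $y_i$ such that the pairs $(y_i,r(y_i))$ are dense in the graph of $r$ over $\{r<\infty\}$, and let $\sigma_r^k\in\PX$ be proportional to $\sum_i2^{-i}e^{-kr(y_i)}\delta_{y_i}$. Then $\lambda_{k,\sigma^k_r}\to\lambda_r$. A diagonal argument now shows that $\Rc$ is closed in $\Lc$. By compactness, the distance from $\lambda_{k,\sigma}$ to $\Rc$ tends to zero uniformly in $\sigma$.

The functional $\Cc_\nu$ is convex, and it is \lsc\ by compactness of the set of measures $\gamma$. Its conjugate at $f$ is the supremum of $\int[f(x,y)-r(y)]\,d\gamma$ over all $\gamma$ with $(x,r)$-marginal $\nu$. A measurable choice of a maximizer in $y$ gives \eqref{conj}.

Let $\nu_k\in\mathrm P(\XX\times\Lc)$ be the law of $(x,\lambda_{k,\rho^{k,x}})$ under $\mu_0$. By the Gibbs variational principle, see also \cite[Lemma 5.1]{Leo12}, the conjugate of $\Cc^k$ is
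\[
\Lambda_k(f):=\int\lambda\big(f(x,\cdot)\big)\,\nu_k(dx\,d\lambda),\qquad f\in C(\XX^2).
\]
The integrand is continuous on $\XX\times\Lc$. For a convex \lsc\ functional $\Cc$ on $\PXX$, we have
\begin{equation}\label{dual}
\Glim k\Cc^k=\Cc\quad\Longleftrightarrow\quad\Lambda_k\to\Cc^*\text{ pointwise}.
\end{equation}
Indeed, on the compact metrizable space $\PXX$, $\Gamma$-convergence implies the convergence of the minima of $\pi\mapsto\Cc^k(\pi)-\int f\,d\pi$. Conversely, every subsequence has a $\Gamma$-convergent subsequence, whose limit is convex and \lsc, hence determined by its conjugate.

\step{Proof of (1)}
Extract a subsequence along which $\nu_k\to\nu$. The limit is carried by $\XX\times\Rc$, and $\Lambda_k\to\Cc_\nu^*$ by \eqref{conj}. Apply \eqref{dual}.

\step{Proof of (2)}
Take finite Borel partitions $(A_i)$ of $\XX$ and $(E_j)$ of $\Rc$ with mesh at most $1/n$. Since $\mu_0$ is diffuse, $A_i$ splits into pieces of measures $\nu(A_i\times E_j)$. Let $r_n$ map the $j$-th piece to a point of $E_j$. The law of $(x,r_n(x))$ under $\mu_0$ tends to $\nu$. For fixed $n$, this law is the limit of the measures $\nu_k$ associated with the kernels $\sigma^k_{r_n(x)}$. If $n=n(k)$ tends to infinity slowly enough, we get $\nu_k\to\nu$, and we conclude as in (1).

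\step{Proof of (3)}
The conjugate of the proposed limit is
\[
\Lambda(f)=\int\max_y\{f(x,y)-c(x,y)\}\,\mu_0(dx).
\]
The condition is sufficient by Theorem \ref{thm-Bryc}, dominated convergence and \eqref{dual}.

Conversely, assume that $\Lambda_k\to\Lambda$. The choice $f=0$ shows that $c(x,\cdot)\in\Rc$ for $\mu_0$-almost every $x$. Fix $g\in C(\XX)$, and put $u_k(x):=\lambda_{k,\rho^{k,x}}(g)$ and $u(x):=\lambda_{c(x,\cdot)}(g)$. For every real $t$,
\[
\lambda_r(g\vee t)=\lambda_r(g)\vee t,\qquad0\le\lambda_{k,\sigma}(g\vee t)-\lambda_{k,\sigma}(g)\vee t\le\frac{\log2}k .
\]
Taking $f(x,y)=g(y)\vee t(x)$, we obtain $\int u_k\vee t\,d\mu_0\to\int u\vee t\,d\mu_0$ for every $t\in C(\XX)$, and by density for every $t\in L^1(\mu_0)$. The choice $t=\min g$ gives $\int u_k\,d\mu_0\to\int u\,d\mu_0$. The choice $t=u$ gives $\int(u_k-u)^+\,d\mu_0\to0$. Hence $u_k\to u$ in $L^1(\mu_0)$.

Let $g$ run through a countable dense subset of $C(\XX)$. From any subsequence we can extract one along which $\lambda_{k,\rho^{k,x}}\to\lambda_{c(x,\cdot)}$ in $\Lc$ for almost every $x$. Theorem \ref{thm-Bryc} gives the LDP. \qed

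\section{Approximate coboundaries}\label{sec-cob}

This section proves Proposition \ref{prop-key}. The function $G$ will have the form
\begin{equation}\label{G}
G(\omega)=\max_{0\le j\le n}\{f_j(\omega)+a_j(\omega_0)-a_j(\omega_1)\},\qquad a_0:=0 .
\end{equation}
We first choose the local law $\alpha$ of the vector $a=(a_1,\dots,a_n)$. The point of the next lemma is that a single $\alpha$ works for all $p$, including those whose support is disconnected.

\begin{lemma}\label{lem-cob}
Let $S$ and $I$ be finite sets, $(e_0,e_1):S\to I^2$ a surjection, $w:S\to\RR^n$ a function and $\eta\in(0,1)$. There is a finitely supported $\alpha\in\mathrm P(\RR^n)$ with the following property. For every $p\in\mathrm P(S)$, with $p_0:=(e_0)\pf p$ and $p_1:=(e_1)\pf p$, there are random variables $s\in S$ and $U,V\in\RR^n$ such that:
\begin{enumerate}[(a)]
\item the law of $s$ is within $\eta$ of $p$ in total variation;
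\item $(e_0(s),U)$ has law $p_0\otimes\alpha$, and $(e_1(s),V)$ has law $p_1\otimes\alpha$;
\item $\EE|w(s)+U-V-\EE w(s)|\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\kappa:=4\max|w|/\eta$, and choose $L>0$ with $\kappa^2/(2L)\le\eta/4$. Let $N$ be a centred Gaussian vector in $\RR^n$ with covariance $L^2\mathrm{Id}$. Let $\alpha$ be a finitely supported law whose $W_1$-distance to the law of $N$ is at most $\eta/4$.

We claim that if $Z$ is centred and independent of $N$, with $|Z|\le\kappa$, then
\begin{equation}\label{smooth}
W_1(\mathrm{Law}(N+Z),\alpha)\le\eta/2 .
\end{equation}
Let $\psi$ be $1$-Lipschitz and put $\bar\psi(z):=\EE\psi(z+N)$. For a unit vector $e$,
\[
|\partial_e^2\bar\psi(z)|=L^{-2}\big|\EE[\partial_e\psi(z+N)\,N\cdot e]\big|\le1/L .
\]
Taylor's formula gives $|\EE\bar\psi(Z)-\bar\psi(0)|\le\kappa^2/(2L)$, and \eqref{smooth} follows from the Kantorovich-Rubinstein duality.

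Now fix $p$. Let $B$ be a Bernoulli variable with parameter $\eta$. When $B=0$, draw $s$ according to $p$. When $B=1$, draw $s$ in such a way that $(e_0(s),e_1(s))$ has law $p_0\otimes p_1$, which is possible by surjectivity. Then (a) holds. The variables $i:=e_0(s)$ and $j:=e_1(s)$ have laws $p_0$ and $p_1$, and each of them is independent of $B$. Define
\[
\hat w:=w(s)-\EE w(s),\qquad u(j):=\EE[\hat w\mid j],\qquad\xi:=-\frac B\eta\,u(j),\qquad\zeta:=\xi+\hat w .
\]
We have $|\xi|,|\zeta|\le\kappa$. Given $B=1$, the variables $i$ and $j$ are independent, so that
\[
\EE[\xi\mid i]=-\int u\,dp_1=0 .
\]
Since $B$ is independent of $j$, we also have $\EE[\zeta\mid j]=-u(j)+u(j)=0$.

Take $N$ independent of $(B,s)$, and apply \eqref{smooth} conditionally on $i$. On an enlarged probability space, we obtain $U$ with conditional law $\alpha$ given $i$, such that $\EE|U-N-\xi|\le\eta/2$. In the same way we obtain $V$ with conditional law $\alpha$ given $j$, such that $\EE|V-N-\zeta|\le\eta/2$. This gives (b), and (c) follows from the identity
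\[
\hat w+U-V=(U-N-\xi)-(V-N-\zeta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-key}]
Let $\eta\in(0,1)$ and put $h:=(f_0,\dots,f_n,g_1,\dots,g_n)$. The constants in $O(\eta)$ depend only on $n$ and on the supremum and Lipschitz norms of $h$. It suffices to prove (i) and (ii) with $O(\eta)$ in place of $\varepsilon$.

\step{Reduction to finitely many paths}
By separability, $\XX$ has a countable Borel partition into nonempty sets $A$ such that both $A$ and $\phi(A)$ have diameter at most $\eta$. By compactness of $K$, finitely many of them have total measure at least $1-\eta$ for every $\mu\in K$. Merge the remaining sets, if any, into one \emph{exceptional} cell. This gives a finite partition $(A_i)_{i\in I}$. Let $i(x)$ be the index of the cell which contains $x$.

Next, split $\Omega$ into finitely many nonempty Borel sets on each of which $i(\omega_0)$ and $i(\omega_1)$ are constant and $h$ varies by at most $\eta$. Pick one path in each set. Let $S$ be the set of these paths, and let $\sigma:\Omega\to S$ send a path to its representative. Any two points are joined by a path, so $s\mapsto(i(s_0),i(s_1))$ maps $S$ onto $I^2$. By \eqref{pin},
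\begin{equation}\label{close}
|h(s^{xy})-h(s)|=O(\eta)
\end{equation}
whenever $i(x)=i(s_0)$, $i(y)=i(s_1)$ and neither of these cells is exceptional.

Let $\alpha$ be given by Lemma \ref{lem-cob} for this surjection and for $w:=(f_j-f_0)_{1\le j\le n}$. Let $\mathcal Z$ be its support, and put
\[
\varrho:=1+\max_{z\in\mathcal Z}|z|,\qquad\theta:=\eta/\varrho .
\]

\step{The oscillating function}
Let $\mu^1,\dots,\mu^q\in K$ be a $\theta$-net of $K$ in total variation. Lyapunov's theorem states that a finite-dimensional atomless vector measure has a convex range. Applying it repeatedly to $(\mu^1,\dots,\mu^q)$ in each cell, we find a Borel map $\bar a:\XX\to\mathcal Z$ such that
\[
\mu^l(A_i\cap\{\bar a=z\})=\alpha(z)\,\mu^l(A_i)\qquad\text{for all }l,i,z .
\]
Choose a Lipschitz map $a:\XX\to\RR^n$ with $|a|\le\varrho$ and $\int|a-\bar a|\,d\mu^l\le\eta$ for all $l$. Define $G$ by \eqref{G}. It is bounded and $d_\phi$-Lipschitz, and $G\ge f_0$.

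Call $\ell(x):=(i(x),\bar a(x))$ the label of $x$. Comparing any $\mu\in K$ with a point of the net, we see that $\ell\pf\mu$ is within $2\theta$ of $(i\pf\mu)\otimes\alpha$ in total variation, and that
\begin{equation}\label{a}
\int|a-\bar a|\,d\mu\le3\eta,\qquad\Big|\int a\,d\mu-\int z\,\alpha(dz)\Big|\le5\eta .
\end{equation}

\step{Proof of (i)}
For each $j$, \eqref{G} and \eqref{a} give
\[
\int G\,dP\ge\int f_j\,dP+\int a_j\,d\mu_0-\int a_j\,d\mu_1\ge\int f_j\,dP-10\eta .
\]

\step{Proof of (ii)}
Let $(s,U,V)$ be given by Lemma \ref{lem-cob} for $p:=\sigma\pf P$. Here $p_0=i\pf\mu_0$ and $p_1=i\pf\mu_1$. By (b) and maximal coupling, there are random labels $L_0,L_1$ with laws $\ell\pf\mu_0$ and $\ell\pf\mu_1$ such that
\[
\PP\big(L_0\ne(i(s_0),U)\big)\le2\theta,\qquad\PP\big(L_1\ne(i(s_1),V)\big)\le2\theta .
\]
Given all these variables, draw $x$ and $y$ independently according to $\mu_0(\cdot\mid\ell=L_0)$ and $\mu_1(\cdot\mid\ell=L_1)$. Their laws are exactly $\mu_0$ and $\mu_1$.

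Estimate \eqref{close} applies outside an event of probability at most $4\theta+2\eta\le6\eta$. With (a) and the definition of $\sigma$, this gives
\begin{equation}\label{h}
\EE|h(s^{xy})-h(s)|=O(\eta),\qquad\EE h(s)=\int h\,dP+O(\eta).
\end{equation}
The assertion about the functions $g_j$ follows.

By \eqref{a}, $\EE|a(x)-U|\le3\eta+2\varrho\cdot2\theta=7\eta$, and likewise $\EE|a(y)-V|\le7\eta$. Together with (c) and \eqref{h}, this yields
\[
\EE\big|w(s^{xy})+a(x)-a(y)-\EE w(s)\big|=O(\eta).
\]
The function $\chi(z):=\max\{0,z_1,\dots,z_n\}$ is $1$-Lipschitz on $\RR^n$, and
\[
G(s^{xy})=f_0(s^{xy})+\chi\big(w(s^{xy})+a(x)-a(y)\big).
\]
Consequently,
\begin{align*}
\EE G(s^{xy})&=\EE f_0(s)+\chi(\EE w(s))+O(\eta)\\
&=\max_{0\le j\le n}\EE f_j(s)+O(\eta)=\Phi(P)+O(\eta).
\end{align*}

It remains to bound the entropy. The density of $\gamma$ with respect to $u_S\otimes\mu_0\otimes\mu_1$ at a point $(s',x',y')$ is
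\[
\frac{|S|\,\PP(s=s',L_0=\ell(x'),L_1=\ell(y'))}{\PP(L_0=\ell(x'))\,\PP(L_1=\ell(y'))}\le\frac{|S|}{\PP(L_1=\ell(y'))}.
\]
Thus $H(\gamma|u_S\otimes\mu_0\otimes\mu_1)$ is at most $\log|S|$ plus the Shannon entropy of $L_1$. We can take $b:=\log(|S|\,|I|\,|\mathcal Z|)$, which depends neither on $P$ nor on its marginals.
\end{proof}

\appendix
\section{Large deviations}

A sequence $(\sigma^k)$ of probability measures on a Polish space satisfies the LDP with scale $k$ and \lsc\ rate function $r\ge0$ if
\[
\liminf_{k\to\infty}\frac1k\log\sigma^k(O)\ge-\inf_Or,\qquad\limsup_{k\to\infty}\frac1k\log\sigma^k(A)\le-\inf_Ar
\]
for all open sets $O$ and all closed sets $A$. The definition and the two results below also apply along a subsequence.

\begin{theorem}[{Exponential equivalence, \cite[Theorem 4.2.13]{DZ98}}]\label{thm-equiv}
Let $(\sigma^k)$ satisfy the LDP with a rate function whose sublevel sets are compact. If the Borel maps $\psi_k$ satisfy $\sup_\omega d(\psi_k(\omega),\omega)\to0$, then $((\psi_k)\pf\sigma^k)$ satisfies the same LDP.
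\end{theorem}

\begin{theorem}[{Varadhan and Bryc, \cite[Theorems 4.3.1 and 4.4.2]{DZ98}}]\label{thm-Bryc}
On a compact metric space, $(\sigma^k)$ satisfies the LDP with some rate function $r$ if and only if $\frac1k\log\int e^{kg}\,d\sigma^k$ converges for every continuous $g$. The limit is then $\max(g-r)$.
\end{theorem}

\end{document}
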